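\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremi}[theorem]{Theorem (informal)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hpi}{\widehat{\pi}}

\title{A Short Path to the Fundamental Limits of Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In imitation learning, a learner sees $N$ trajectories of an expert and
must match the expert's value under a reward it never observes. For a Markov
Decision Process with state space $\cS$ and horizon $H$, Rajaraman, Yang, Jiao
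and Ramchandran (2020) proved that playing the expert's empirical action
distribution has expected suboptimality $\lesssim |\cS|H^2\log(N)/N$, even for a
stochastic expert, and that no learner beats $\min\{H,|\cS|H^2/N\}$. We give a
one-page proof of the upper bound from first principles. It uses one extra
trajectory, which copies the actions of the demonstrations while they are being
generated, and the fact that a variance is nonnegative. The proof also removes
the factor $\log N$. We then obtain the lower bound, including for learners that
query the expert, from the generating function of a binomial variable. The two
bounds have the same leading constant when $|\cS|$ is large and $N\gg|\cS|H$.
For completeness, we also include the guarantees for known transitions.
\end{abstract}

\tableofcontents

\section{Introduction}

Imitation learning (IL) replaces the reward signal of reinforcement learning with
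demonstrations. Its most basic method, behavior cloning, fits a policy to the
demonstrated actions. A single wrong action can cost the rest of the episode, so
an error rate of $\epsilon$ can lead to a loss of order $\epsilon H^2$ over $H$
steps \citep{RB10}.

\citet{RYJR20} studied the minimax form of this problem in a tabular, episodic
Markov Decision Process (MDP). A policy $\pi$ has value
\[
  J(\pi)=\E_\pi\Big[\sum\nolimits_{t=1}^H \mathbf r_t(s_t,a_t)\Big],
\]
and a learner $\hpi$ is judged by its expected suboptimality
$J(\pi^*)-\E[J(\hpi)]$ against the expert $\pi^*$. Their main theorem concerns
\textsc{Mimic-Emp}, which plays the empirical action distribution at each state
seen in the data. Its expected suboptimality is $\lesssim|\cS|H^2\log(N)/N$,
however many actions there are, and this is optimal up to the logarithm.

The theorem does not follow from estimating the expert's policy. With action
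space $\cA$, that estimation error can be of order $\sqrt{|\cA|/N}$ at a single
state. The errors must instead cancel in expectation, although the estimates at
different times come from the same trajectories and are dependent. The original
proof handles this dependence in eight lemmas, using three auxiliary policies, an
infinite table of pre-sampled actions, and a backward induction over truncated
datasets. This leads us to ask,

\begin{center}
\textbf{Is there a direct reason why copying a stochastic expert is optimal?}
\end{center}

\subsection{Main results}

Our answer comes from running the test episode \emph{at the same time} as the
demonstrations. To sample from the empirical action distribution is to pick a
random demonstrator standing at one's own state and copy its action. If the
demonstrator is picked before it acts, the copied action is an exact draw from
the expert's policy. So the learner behaves exactly like the expert until it
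finds itself alone. Moreover, copying actions can only make it less likely to be
alone. These two observations are the whole proof.

\begin{theoremi}[Formal version: Theorem~\ref{thm:upper}]
For every MDP and every expert, deterministic or stochastic, \textsc{Mimic-Emp}
satisfies $J(\pi^*)-\E[J(\hpi)]\le|\cS|H^2/(eN)$.
\end{theoremi}

For the lower bound we keep the hard instance of \citet{RYJR20}. Their analysis
uses seven lemmas and two stopping times to track a dataset that is collected
adaptively. We draw all of the environment's randomness in advance and reveal the
training part to the learner. Adaptivity then plays no role, and the number of
actions the learner must guess is binomial.

\begin{theoremi}[Formal version: Theorem~\ref{thm:lower}]
Every learner, even one that queries the expert during $N$ episodes of
interaction, has expected suboptimality $\gtrsim\min\{H,|\cS|H^2/N\}$ on some
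instance with a deterministic expert.
\end{theoremi}

These two proofs are our contribution. So that every rate in
Table~\ref{tab:rates} is proved here, Section~\ref{sec:known} also treats the
\textsc{Mimic-MD} algorithm of \citet{RYJR20}. There we keep their argument for
the expectation and simplify only the high probability bound.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Expert & Setting & Upper bound & Lower bound\\
\midrule
Any & No-interaction, active
 & $\frac{|\cS|H^2}{N}$ (Thm.~\ref{thm:upper})
 & $\frac{|\cS|H^2}{N}$ (Thm.~\ref{thm:lower})\\[3pt]
Any & Known-transition
 & $\frac{|\cS|H^2}{N}$ (Thm.~\ref{thm:upper})
 & $\frac{|\cS|H}{N}$ (Thm.~\ref{thm:lower})\\[3pt]
Det. & Known-transition
 & $\min\Big\{\frac{|\cS|H^{3/2}}{N},H\sqrt{\frac{|\cS|}{N}}\Big\}$
   (Thm.~\ref{thm:md})
 & $\frac{|\cS|H}{N}$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Expected suboptimality, up to universal constants and capped at $H$. For
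stochastic experts, the upper bounds of \citet{RYJR20} are larger by a factor
$\log N$.}
\label{tab:rates}
\end{table}

\section{Related Work}

The closest work is \citet{RYJR20}, whose results we cite by their arXiv
numbering. The algorithms and the hard instance are theirs. So is the plan of
completing the learner with the expert's policy at unseen states and bounding the
chance of reaching such a state. Charging the remaining horizon to the first
deviation goes back to \citet{RB10}. In off-policy evaluation, \citet{XMW19} and
\citet{YW20} reveal the data one time step at a time, and show that a
``fictitious'' estimator, which uses the true model at poorly visited states, is
unbiased. Our extra trajectory is a pathwise form of that idea. Comparing
interacting walkers with independent ones through a one-step inequality is a
classical device for particle systems \citep[Chapter~VIII]{L85}. The step we
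believe to be new is the comparison in Lemma~\ref{lem:alone}.

The factor $\log N$ persists in later work that builds on the theorem, such as
\citet{LXYL23} and \citet{WDTFL25}, and we know of no earlier proof that removes
it. \citet{FBM24} analyze log-loss behavior cloning for general policy classes
through the Hellinger distance. For stochastic tabular experts, their worst-case
bound depends on $|\cA|$ and decays as $N^{-1/2}$, so it does not give the
theorem studied here. With known transitions, \citet{RHYRJ21} give a concise
account of \textsc{Mimic-MD} and a lower bound of order $H^{3/2}/N$ that holds
with constant probability.

\section{Preliminaries}

The sets $\cS$ and $\cA$ are finite. An MDP has an initial distribution $\rho$,
transitions $P_t(\cdot|s,a)$ and rewards $\mathbf r_t(s,a)\in[0,1]$ for
$t\in[H]$. A rollout of a policy $\pi$ draws $s_1\sim\rho$, and then
$a_t\sim\pi_t(\cdot|s_t)$ and $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. The expert
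$\pi^*$ is any such policy and need not be optimal. The learner never sees
rewards. Following \citet{RYJR20}, we consider three settings.
\begin{enumerate}
\item[(a)] \textbf{No-interaction:} The only input is a dataset $D$ of $N\ge1$
independent rollouts of $\pi^*$.
\item[(b)] \textbf{Known-transition:} The input is $D$ together with $P$ and
$\rho$.
\item[(c)] \textbf{Active:} The learner runs $N$ episodes itself and may ask for
$\pi^*_t(\cdot|s_t)$ before each action. Playing these answers reproduces
setting (a).
\end{enumerate}

Let $\cS_t(D)$ be the set of states that occur at time $t$ in $D$. We call these
states \emph{seen} at time $t$, and the others \emph{unseen}. Let $f_t$ be the
law of $s_t$ under $\pi^*$. The expected mass of the unseen states, or missing
mass, is
\begin{equation}\label{eq:mass}
  m_t=\sum_{s\in\cS}f_t(s)\big(1-f_t(s)\big)^N\le\frac{|\cS|}{eN},
\end{equation}
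because $p(1-p)^N\le pe^{-Np}\le 1/(eN)$. The symbols $\lesssim$ and $\gtrsim$
hide universal constants.

\section{No-interaction setting}

At a state $s\in\cS_t(D)$, \textsc{Mimic-Emp} plays
\begin{equation}\label{eq:emp}
  \hpi_t(a|s)=\frac{|\{n\in[N]: s^n_t=s,\ a^n_t=a\}|}{|\{n\in[N]: s^n_t=s\}|},
\end{equation}
where $(s^n_t,a^n_t)_{t\le H}$ is the $n$th trajectory of $D$. At unseen states
it plays uniformly. The following theorem allows any behavior there.

\begin{theorem}\label{thm:upper}
Let $\pi^*$ be any expert, and let $\hpi=\hpi(D)$ be any policy that satisfies
\eqref{eq:emp} at all seen states. Then
\[
  \big|J(\pi^*)-\E[J(\hpi)]\big|
  \le\sum_{t=1}^H(H-t+1)\,m_t
  \le\frac{|\cS|H(H+1)}{2eN}.
\]
\end{theorem}

The left side is also at most $H$. The theorem therefore contains Theorem~4.4 of
\citet{RYJR20}, without the logarithm. For deterministic experts it contains
their Theorem~4.2(a) on behavior cloning.

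\begin{proof}[Proof Sketch]
Alongside the demonstrations run a \emph{follower}, which copies a random
demonstrator at its own state and consults $\pi^*$ if there is none.
Unconditionally, it is an expert trajectory. Given $D$, it is a rollout of $\hpi$
until it is first alone. An independent expert trajectory would be alone at time
$t$ with probability $m_t$, and each copied action subtracts a variance term from
this probability. Appendix~\ref{app:upper} gives the full proof.
\end{proof}

\begin{remark}
The original rate does not need the variance step. By the first observation, the
follower is alone at $s$ at time $t$ with probability at most
$\min\{f_t(s),(1-f_t(s))^N\}$, which is at most $\log(N)/N$ for $N\ge3$. This is
the estimate with which \citet{RYJR20} finish, and it is the source of their
logarithm.
\end{remark}

\section{Known-transition setting}\label{sec:known}

In this section the expert is deterministic and $N=2n$. Split $D$ into halves
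$D_1$ and $D_2$. For a trajectory, let $\tau$ be the first time $t$ with
$s_t\notin\cS_t(D_1)$, or $H+1$ if there is none. With $D_1$ fixed, put
\[
  \mu^\pi_t(s,a)=\Pr\nolimits_\pi[\tau\le t,\ s_t=s,\ a_t=a],
\]
and let $\widehat\mu_t(s,a)$ be the frequency of the same event in $D_2$.
\textsc{Mimic-MD} minimizes $\sum_t\|\mu^\pi_t-\widehat\mu_t\|_1$ over the
deterministic policies $\pi$ that agree with the actions in $D_1$.

\begin{theorem}\label{thm:md}
Let $\hpi$ be the output of \textsc{Mimic-MD}. Let $\delta\in(0,1)$ and
$L=|\cS|\log2+\log(3H/\delta)$.
\begin{enumerate}
\item[(a)] $J(\pi^*)-\E[J(\hpi)]\le
  \min\big\{H\sqrt{8|\cS|/N},\ 3|\cS|H^{3/2}/N\big\}$.
\item[(b)] With probability at least $1-\delta$,
  $J(\pi^*)-J(\hpi)\le17H^{3/2}L/N$.
\end{enumerate}
\end{theorem}

This implies both parts of Theorem~5.1 of \citet{RYJR20}. The proof is in
Appendix~\ref{app:md}. In part (b), a union bound over sets of states, as in
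Occam's razor \citep{BEHW87}, replaces their appeal to a concentration theorem
for the missing mass.

\section{Lower bounds}

Assume $|\cA|\ge2$. For $j\in\{1,2\}$ define
\[
  \alpha=1-\frac1{|\cA|},\qquad
  \beta_j=\frac{\alpha\min\{|\cS|-j,\ N+1\}}{e(N+1)}.
\]
If $|\cS|>j$, then $\beta_j\gtrsim\min\{1,|\cS|/N\}$. The next result gives
Theorems~6.1 and~6.2 of \citet{RYJR20}, whose proofs need the same conditions on
$|\cS|$ and $|\cA|$.

\begin{theorem}\label{thm:lower}
For every learner there are an MDP and a deterministic expert such that:
\begin{enumerate}
\item[(a)] in the no-interaction or active setting, if $|\cS|\ge3$,
\[
  J(\pi^*)-\E[J(\hpi)]\ge\frac{H(H+1)}2\cdot\frac{\beta_2}{1+H\beta_2}
  \gtrsim\min\Big\{H,\frac{|\cS|H^2}{N}\Big\};
\]
\item[(b)] in the known-transition setting, if $|\cS|\ge2$,
\[
  J(\pi^*)-\E[J(\hpi)]\ge H\beta_1\gtrsim\min\Big\{H,\frac{|\cS|H}{N}\Big\}.
\]
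\end{enumerate}
\end{theorem}

In the instance for (a), the expert's actions are random and one wrong action
ends all reward. The learner is paid at time $t$ only if all its guesses so far
were right. Appendix~\ref{app:lower} bounds this probability directly. The
estimate is tight enough to identify the minimax constant.

\begin{corollary}\label{cor:constant}
Let $R$ be the minimax expected suboptimality in the no-interaction or the active
setting, over deterministic experts or over all experts. If $3\le|\cS|\le N+3$,
then
\[
  \frac{|\cS|-2}{e(N+1)+|\cS|H}\le\frac{2R}{\alpha H(H+1)}\le\frac{|\cS|}{eN}.
\]
\textsc{Mimic-Emp} satisfies the upper bound. It is thus optimal up to a factor
$1+o(1)$ as $|\cS|\to\infty$ and $|\cS|H/N\to0$.
\end{corollary}

\section{Conclusion}

A learner that copies a stochastic expert loses value, in expectation, only by
reaching an unseen state. It reaches one no more often than the missing mass
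bound for an independent expert trajectory allows. Stochastic and deterministic
experts therefore have the same minimax rate in the no-interaction and active
settings. The argument estimates the policy separately at each time, and does not
cover estimators that pool data across times. It also leaves open whether known
transitions improve the factor $H^2$ for a stochastic expert.

\appendix
\section{Proofs}

Appendix~\ref{app:upper} is the entire proof of the main theorem. It relies on no
outside result.

\subsection{No-interaction setting: proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Construction of the follower.}
Generate trajectories $0,1,\dots,N$ together, from independent initial states
with law $\rho$. At each time $t$, do the following in order.
\begin{enumerate}
\item Among the indices $n\ge1$ with $s^n_t=s^0_t$, if there are any, choose one
uniformly. Call it the \emph{leader}.
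\item Draw $a^n_t\sim\pi^*_t(\cdot|s^n_t)$ independently for $n=0,\dots,N$. If
there is a leader, overwrite $a^0_t$ with the leader's action.
\item Draw $s^n_{t+1}\sim P_t(\cdot|s^n_t,a^n_t)$ independently for
$n=0,\dots,N$.
\end{enumerate}
Trajectories $1,\dots,N$ are independent expert rollouts, and we take them to be
$D$. Trajectory $0$ is the follower. It has two descriptions.
\begin{enumerate}
\item[(F1)] \emph{Unconditionally, it is a rollout of $\pi^*$.} The leader stands
at $s^0_t$ and is chosen before its action is drawn. So, given everything
generated before step 2, $a^0_t$ has law $\pi^*_t(\cdot|s^0_t)$ whether or not
there is a leader.
\item[(F2)] \emph{Given $D$, it is a rollout of the policy that equals $\hpi$ at
seen states and $\pi^*$ at unseen states.} The follower and the choice of leaders
have no effect on $D$, so $D$ may be generated first. The action of a uniformly
chosen leader then has law \eqref{eq:emp}.
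\end{enumerate}

\begin{lemma}\label{lem:alone}
Fix $t\in[H]$ and $s\in\cS$, and let $p=f_t(s)$. Then
$\Pr[s^0_t=s,\ s\notin\cS_t(D)]\le p(1-p)^N$.
\end{lemma}

\begin{proof}
For $k\le t$, let $h_k(x)$ be the probability that the expert, started from $x$
at time $k$, is at $s$ at time $t$. For $k<t$, let $q_k(x,a)$ be the same
probability when the first action is $a$. Put
\[
  M_k=h_k(s^0_k)\prod_{n=1}^N\big(1-h_k(s^n_k)\big).
\]
Then $M_t$ is the indicator of the event in question, and $\E[M_1]=p(1-p)^N$. It
suffices to show that $\E[M_{k+1}]\le\E[M_k]$ for $k<t$.

Let $\E_k$ denote expectation given everything up to and including step 1 at time
$k$. Let $Q_n=q_k(s^n_k,a^n_k)$, so that $\E_k[Q_n]=h_k(s^n_k)$. The transitions
in step 3 are independent, so
\[
  \E_k[M_{k+1}]=\E_k\Big[Q_0\prod_{n=1}^N(1-Q_n)\Big].
\]
If there is no leader, the $Q_n$ are conditionally independent and the right side
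equals $M_k$. If the leader is $\ell$, the only dependence is that $Q_0=Q_\ell$,
and
\[
  \E_k[Q_0(1-Q_\ell)]=\E_k[Q_0]\big(1-\E_k[Q_\ell]\big)-\mathrm{Var}_k(Q_\ell).
\]
The other factors are nonnegative, so the right side is at most $M_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T$ be the first time the follower is at an unseen state, or $H+1$ if there
is none. By (F2), we obtain a rollout of $\hpi$ by tracing the follower up to its
state at time $T$ and continuing with $\hpi$ from there. The total rewards of the
two trajectories differ by at most $H-T+1$. By (F1), the follower's total reward
has mean $J(\pi^*)$. Hence
\[
  \big|J(\pi^*)-\E[J(\hpi)]\big|\le\sum_{t=1}^H(H-t+1)\Pr[T=t].
\]
Summing Lemma~\ref{lem:alone} over $s$ gives $\Pr[T=t]\le m_t$, and
\eqref{eq:mass} finishes the proof.
\end{proof}

\subsection{Known-transition setting: proof of Theorem~\ref{thm:md}}
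\label{app:md}

The policies $\hpi$ and $\pi^*$ agree before time $\tau$, so they collect the
same expected reward before that time. Since $\pi^*$ is feasible in the
minimization, the triangle inequality gives
\begin{equation}\label{eq:md}
  J(\pi^*)-J(\hpi)\le\sum_{t=1}^H\|\mu^{\pi^*}_t-\mu^{\hpi}_t\|_1
  \le2\sum_{t=1}^H\Delta_t,
  \qquad \Delta_t=\|\mu^{\pi^*}_t-\widehat\mu_t\|_1 .
\end{equation}
Both measures in $\Delta_t$ are supported on the pairs $(s,\pi^*_t(s))$, so we
regard them as measures on $\cS$. The total mass of $\mu^{\pi^*}_t$ is at most
\[
  u=\min\Big\{1,\ \sum_{k=1}^Hf_k\big(\cS\setminus\cS_k(D_1)\big)\Big\}.
\]
Given $D_1$, for each $B\subseteq\cS$ the quantity $\widehat\mu_t(B)$ is an
average of $n$ independent Bernoulli variables with mean $\mu^{\pi^*}_t(B)$.

\paragraph{Part (a).}
Bounding each mean absolute deviation by a standard deviation, and then using
Cauchy--Schwarz,
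\[
  \E[\Delta_t\mid D_1]\le\sum_s\sqrt{\mu^{\pi^*}_t(s)/n}\le\sqrt{|\cS|u/n}.
\]
By \eqref{eq:mass} with $n$ samples, $\E[u]\le\min\{1,|\cS|H/(en)\}$. Jensen's
inequality and \eqref{eq:md} give the claim, as $4/\sqrt e<3$.

\paragraph{Part (b).}
There are $H2^{|\cS|}=\delta e^L/3$ pairs $(t,B)$. If $f_t(B)>L/n$, then $D_1$
avoids $B$ at time $t$ with probability at most $e^{-L}$. Thus, with probability
at least $1-\delta/3$, the unseen states at each time have mass at most $L/n$,
and so $u\le HL/n$.

Bernstein's inequality \citep[Section~2.8]{BLM13} states that an average of $n$
independent Bernoulli$(q)$ variables is within $\sqrt{2qL/n}+2L/(3n)$ of $q$,
except with probability $2e^{-L}$. Apply it, given $D_1$, to every pair $(t,B)$.
With probability at least $1-\delta$ in total, for all $t$,
\[
  \Delta_t\le2\max_B\big|\mu^{\pi^*}_t(B)-\widehat\mu_t(B)\big|
  \le2\big(\sqrt{2H}+\tfrac23\big)\frac Ln .
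\]
Substitute this in \eqref{eq:md} and use $8(\sqrt2+\frac23)<17$. \qed

\begin{remark}
Apply the first union bound to all of $D$. With probability at least $1-\delta$
over $D$, a fresh expert rollout meets an unseen state with probability at most
$HL/N$. Behavior cloning of a deterministic expert then loses at most $H^2L/N$,
which implies Theorem~4.2(b) of \citet{RYJR20}.
\end{remark}

\subsection{Lower bounds: proofs of Theorem~\ref{thm:lower} and
Corollary~\ref{cor:constant}}\label{app:lower}

We bound the suboptimality on average over a random instance. Some fixed instance
is then at least as bad.

\subsubsection{Active and no-interaction settings}

It suffices to treat the active setting. Fix a state $b$ that is absorbing and
gives no reward, and fix the expert's action there. Let $\rho$ put mass $1/(N+1)$
on each of $\min\{|\cS|-2,N+1\}$ other states, and the remaining mass on one
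further state different from $b$. For $s\ne b$, draw the actions $\pi^*_t(s)$
independently and uniformly from $\cA$. Playing $\pi^*_t(s)$ earns reward $1$ and
leads to a fresh draw from $\rho$. Any other action earns $0$ and leads to $b$.
Thus $J(\pi^*)=H$.

Draw an i.i.d.\ array $x^n_t\sim\rho$, for $0\le n\le N$ and $t\in[H]$,
independently of $\pi^*$. We realize the dynamics by placing episode $n$ at
$x^n_t$ at time $t$, unless it has fallen into $b$. Rows $1,\dots,N$ are used for
training and row $0$ for testing. Therefore
\begin{equation}\label{eq:product}
  \E[J(\hpi)]=\sum_{t=1}^H\E\Big[\prod_{k=1}^tZ_k\Big],
  \qquad Z_k=\hpi_k\big(\pi^*_k(x^0_k)\,\big|\,x^0_k\big).
\end{equation}
Call time $k$ \emph{new} if $x^0_k\notin\{x^1_k,\dots,x^N_k\}$. The columns of
the array are independent, so the number $K_t$ of new times up to $t$ is
Binomial$(t,\gamma)$, where $\gamma=\sum_s\rho(s)(1-\rho(s))^N$. Since
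$(1-\frac1{N+1})^N\ge1/e$, we have $\alpha\gamma\ge\beta_2$.

Condition on the array, on the actions $\pi^*_k(x^n_k)$ for all $k$ and all
$n\ge1$, and on the learner's internal randomness. These determine, step by step,
everything the learner does and observes, and so they determine $\hpi$. At new
times the actions $\pi^*_k(x^0_k)$ remain independent and uniform. The
corresponding $Z_k$ are therefore independent with mean $1/|\cA|=1-\alpha$, and
all other $Z_k$ are at most $1$. Hence
\[
  \E\Big[\prod_{k=1}^tZ_k\Big]\le\E\big[(1-\alpha)^{K_t}\big]
  =(1-\alpha\gamma)^t\le e^{-t\beta_2}\le\frac1{1+t\beta_2}.
\]
By \eqref{eq:product}, the average suboptimality is at least
\[
  \sum_{t=1}^H\frac{t\beta_2}{1+t\beta_2}
  \ge\frac{H(H+1)}2\cdot\frac{\beta_2}{1+H\beta_2}
  \ge\frac14\min\{H,H^2\beta_2\}.
\]
This proves part (a). \qed

\subsubsection{Known-transition setting}

Use the same construction without the absorbing state. Every action now leads to
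a fresh draw from $\rho$, and $\min\{|\cS|-1,N+1\}$ states have mass $1/(N+1)$.
Neither $P$ nor $\rho$ depends on $\pi^*$, so the same conditioning determines
$\hpi$. The expected reward at time $t$ is
$\E[Z_t]\le1-\alpha\gamma\le1-\beta_1$. Summing over $t$ proves part (b). \qed

\subsubsection{Proof of Corollary~\ref{cor:constant}}

The lower bound follows by substituting $\beta_2$ in
Theorem~\ref{thm:lower}(a). For the upper bound, note that every distribution on
$\cA$ gives some action mass at least $1/|\cA|$. It is therefore within total
variation distance $\alpha$ of the uniform distribution. Given $D$, use (F2) to
couple the follower with a rollout of \textsc{Mimic-Emp}: while they agree,
couple their actions maximally and give them the same transitions. They can
separate only at an unseen state, and there with probability at most $\alpha$. By
Lemma~\ref{lem:alone}, they first separate at time $t$ with probability at most
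$\alpha m_t$, and this costs at most $H-t+1$. Sum over $t$, and apply (F1) and
\eqref{eq:mass}. \qed

\end{document}
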